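# High-SNR Capacity of Bandlimited Continuous-Time AWGN Channels with Roll-Off Filters and 1-Bit Output Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time additive white Gaussian noise channel with an average power constraint, lowpass filters of bandwidth $W$ at both ends, and a receiver that observes only the sign of the filtered signal. The power responses $G_T$ and $G_R$ of the filters are assumed to be continuous and non-increasing within the band, with integrable logarithms. Let $G=G_TG_R$ and let $\rho$ be the signal-to-noise ratio. If $G$ tends to zero at the band edge, we prove that the capacity is
$$\max_{F<W}F\log\bigl(1+2\rho G(F)\bigr)-\int_0^W\log G_R(f)\,df+o(1),\qquad\rho\to\infty .$$
Thus the area under the log-SNR curve, which governs the unquantized channel, is replaced by the largest rectangle under that curve. The loss due to quantization is then unbounded. For a pair of root-raised-cosine filters it equals $4W\log\log\rho$ plus an explicit constant, up to a vanishing term. If the receive filter is ideal and $\log G$ is concave, the rectangle gives the capacity within two nats per Nyquist interval at every SNR. In that case quantization costs at most half of the capacity, up to an additive constant, and the factor one half is sharp.

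**Index Terms:** channel capacity, one-bit quantization, zero-crossings, continuous-time channel, roll-off filter

## I. Introduction

At very large bandwidths it is much cheaper to measure when a signal changes sign than to measure its amplitude. Bender, Dörpinghaus, and Fettweis [1] asked how much capacity is lost by a receiver that does only this. They considered an additive white Gaussian noise (AWGN) channel between two ideal lowpass filters, followed by a continuous-time 1-bit quantizer. Under several approximations they bounded the information rate of one signaling scheme. Because the filters distort their waveforms, these bounds saturate as the signal-to-noise ratio (SNR) grows. They left the capacity and a coding theorem open.

Gilbert [2] and Shamai [3] showed that oversampling the sign increases the rate in the absence of noise. With noise, gains were established by Koch and Lapidoth at low SNR [4] and by Zhang for Gaussian codebooks [5]. Achievable rates at a fixed oversampling factor have been computed for root-raised-cosine filters [6] and for integrate-and-dump receivers [7]. Discrete-time channels with intersymbol interference and 1-bit output are treated in [8]. For the continuous-time channel at high SNR, we know of no published upper bound on the capacity other than that of the unquantized channel.

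We answer the question of [1] at high SNR for monotone filters that roll off to zero. Let $G=G_TG_R$ be the overall power response and define
$$R(\rho)=\sup_{0\le F<W}F\log\bigl(1+2\rho G(F)\bigr).\tag{1}$$
Under the regularity assumptions of Section II-B, Theorem 1 states that the operational capacity is
$$C(\rho)=R(\rho)-\int_0^W\log G_R(f)\,df+o(1).\tag{2}$$
Theorem 2 shows that $|C-R|\le4W$ at every SNR if the receive filter is ideal and $\log G$ is concave. This class contains the channel of [1], as well as exponential and Gaussian responses.

The rectangle arises as follows. A signal of bandwidth $F$ that crosses zero at the full rate $2F$ needs a spectral line at $F$. The amplitude of this line fixes the geometric mean of the signal magnitude, and so limits the accuracy of the crossings. The larger gain of the channel below $F$ is therefore of little use. Our converse shows that no other input avoids this loss.

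Signals with only real zeros are classical [9], [10], and our input extends the process of [3]. We draw blocks of zero-crossings from Dyson's circular orthogonal ensemble [11]. Petersen and Sinclair [12] showed that the monic conjugate reciprocal polynomials with all roots on the unit circle have the volume of a ball of radius two. That volume is the origin of the factor 2 in (1). Mahvari, Kramer, and Shamai [13] also draw transition times with a density proportional to a Jacobian, for the different problem of two-level inputs and an unquantized output.

The converse is a duality bound in the sense of [14]. It uses the classical link between divided differences and Hankel operators [15] to bound the density of the zero-crossings for every codeword.

Section II describes the model. Section III states a general lower bound and a general upper bound. The upper bound is proved in Section IV, and the lower bound is evaluated in Sections V and VI. Section VII combines them into the main theorems, and Section VIII concludes.

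Logarithms are natural, $H_b$ is the binary entropy function, and $(x)^+=\max\{x,0\}$. For vectors in a Hilbert space, $\operatorname{vol}(v_1,\dots,v_k)$ is the square root of their Gram determinant. For a curve $t\mapsto v_t$ and $\mathbf t=(t_1,\dots,t_k)$ we write $\operatorname{vol}(v_{\mathbf t})=\operatorname{vol}(v_{t_1},\dots,v_{t_k})$. The empty volume is one.

## II. System Model

### A. Channel Model

The input $x(t)$ passes through a real transmit filter, which may include the propagation channel. White Gaussian noise of power spectral density $N_0/2$ is added, and the sum passes through a real receive filter. The power responses $G_T(f)$ and $G_R(f)$ vanish for $|f|\ge W$. The output is
$$y(t)=\operatorname{sgn}r(t),\qquad r(t)=s(t)+z(t),\qquad\hat s=\sqrt G\,\hat x,\tag{3}$$
where $z$ is stationary Gaussian noise with spectral density $N_0G_R/2$. The phases of the filters can be absorbed into $x$ and are omitted.

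A code of duration $T$ consists of real codewords with $\int_{\mathbb R}x^2\le PT$ and a decoder that observes $y$ on $[0,T]$. The capacity $C$ is the supremum of the rates, in nats per second, that are achievable with vanishing error probability. The SNR is $\rho=P/(N_0W)$. We write $C_{\rm AWGN}$ for the water-filling capacity of the unquantized channel with response $G_T$.

### B. Assumptions

The following two assumptions hold throughout.

**(A1)** On $[0,W)$, both $G_T$ and $G_R$ are continuous and non-increasing, with values in $(0,1]$.

**(A2)** $\int_0^W\log G(f)\,df>-\infty$.

In particular,
$$B=-\int_0^W\log G_R(f)\,df\tag{4}$$
is finite, and $B=0$ for an ideal receive filter. A third assumption is used only where stated.

**(A3)** $G(f)\to0$ as $f\uparrow W$.

In all derivations we normalize $2W=1$ and $N_0/2=1$, so that $P=\rho$. We then write the responses as functions of $\omega=2\pi f\in(-\pi,\pi)$. The ratio $C/W$ is twice the capacity per Nyquist interval.

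### C. Signal Structure and Input Distribution

For the lower bounds we divide time into blocks of $N$ Nyquist intervals. Let $\mathbf U_m$, $m\in\mathbb Z$, be i.i.d. vectors with $0<U_{m,1}<\dots<U_{m,N}<N$ and $\mathbb E\sum_jU_{m,j}=N^2/2$. Define
$$u(t)=\cos(\pi t)\prod_{m\in\mathbb Z}p_m(t),\qquad p_m(t)=\prod_{j=1}^N\frac{t-mN-U_{m,j}}{t-mN-j+\frac12}.\tag{5}$$

**Lemma 1.** *Almost surely, (5) converges locally uniformly to a real entire function whose zeros are the points $mN+U_{m,j}$. Its time-averaged spectral measure $S$ is finite and supported on $[-\pi,\pi]$, and $S(\{-\pi,\pi\})\le\frac12$.*

The proof is given in Appendix A.

## III. Bounding the Capacity

We send a stretched and scaled version of $u$, pre-equalized for both filters.

**Proposition 1.** *Let $0<\nu<1$ and $A>0$ satisfy*
$$A^2\int\frac{S(d\omega)}{G(\nu\omega)}<\rho,\tag{6}$$
*and let $\mathbf Y$ be the process $\operatorname{sgn}(Au(t)+z(t/\nu))$, $t\in\mathbb R$. Then*
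$$\frac CW\ge\frac{2\nu}N\,I(\mathbf U_0;\mathbf Y).\tag{7}$$

This coding theorem is proved in Appendix B. For the upper bound, call $\psi:[0,1]\to\mathbb R$ a *profile* if it is continuous, piecewise linear, and non-increasing.

**Proposition 2.** *Let $\psi\ge0$ be a profile such that*
$$\psi(\lambda)+\psi(\lambda')\ge\log\bigl(2\rho G(\pi(\lambda+\lambda'))\bigr)\quad\text{whenever }\lambda+\lambda'<1.\tag{8}$$
*Then, for every $\sigma\ge1$,*
$$\frac CW\le2\int_0^1\psi+\frac BW+\mathcal E,\tag{9}$$
*where*
$$\mathcal E=\frac1{\sigma^2}+\int_0^1\log\Bigl(1+\Bigl(2+\frac{\sigma^2}{\pi^2}\Bigr)e^{-\psi}\Bigr)+\max_{0\le\lambda\le1}\Bigl[2H_b(\lambda)+\int_\lambda^1(\log2\pi-\psi)\Bigr].\tag{10}$$

Both directions of (2) use the same volume estimate. For a curve $v$ defined on an interval $I$, put
$$V_k(v)=\frac1{k!}\int_{I^k}\operatorname{vol}(v_{\mathbf t})\,d\mathbf t.\tag{11}$$
The basic example is $\mathbf e_t=n^{-1/2}(e^{-2\pi\mathrm ilt/n})_{l=0}^{n-1}$ on $[0,n]$. By the Vandermonde formula,
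$$\operatorname{vol}(\mathbf e_{t_1},\dots,\mathbf e_{t_n})=n^{-n/2}\prod_{i<j}\Bigl|2\sin\frac{\pi(t_i-t_j)}n\Bigr|.$$
Dyson's integral [11] and Stirling's formula give
$$V_n(\mathbf e)=\frac{n^{n/2}\,\Gamma(1+n/2)}{n!\,\Gamma(3/2)^n},\qquad\frac2n\log V_n(\mathbf e)\to\log\frac{2e}\pi.\tag{12}$$

Given a profile $\psi$ and $\eta>0$, let $a(\omega)=e^{\psi(|\omega|/\pi)/2}$ for $|\omega|\le\pi$. Let $a$ fall linearly to zero on $\pi\le|\omega|\le(1+\eta)\pi$ and vanish beyond. Its inverse Fourier transform $q$ is real and satisfies $q(t)=O(1/(1+t^2))$.

Put $M=\sqrt T$ and $J=[-M,T+M]$. Let $\theta=1$ on $J$ and $\theta(\tau)=1/\operatorname{dist}(\tau,[0,T])$ outside $J$. Define a curve in $L^2(\mathbb R)$ and its generating function by
$$g_t(\tau)=\frac{q(t-\tau)}{\theta(\tau)}\quad(0\le t\le T),\qquad Z_T(\zeta)=\sum_{k\ge0}\zeta^{k/2}V_k(g).\tag{13}$$

**Lemma 2.** *For every $\zeta>0$,*
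$$\limsup_{\eta\to0}\limsup_{T\to\infty}\frac2T\log Z_T(\zeta)\le\log\frac{2e\zeta}\pi+\int_0^1\psi+\max_{0\le\lambda\le1}\Bigl[2H_b(\lambda)-\int_\lambda^1(\psi+\log\zeta)\Bigr].\tag{14}$$

The proof is given in Appendix C.

## IV. The Information Carried by the Zero-Crossings

This section proves Proposition 2. Fix a codeword $x$. All error terms below are uniform in $x$.

Almost surely, $r$ has finitely many zeros in $[0,T]$, and they are simple and interior (Bulinskaya's lemma, see [16]). Hence the output is equivalent to one initial sign together with the ordered list $\mathbf t=(t_1,\dots,t_k)$ of zeros, where $k$ is random.

### A. The Product of the Slopes

Let $\mathcal H$ be the complex space $L^2((0,\pi),d\omega/\pi)$, viewed as a real Hilbert space by taking the real part of the inner product. We write
$$r(t)=\frac1\pi\operatorname{Re}\int_0^\pi e^{\mathrm i\xi t}\sqrt{G_R(\xi)}\,X(d\xi),\qquad X(d\xi)=\sqrt{G_T(\xi)}\,\hat x(\xi)\,d\xi+w(d\xi).\tag{15}$$
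Here $w$ is proper complex white Gaussian noise with $\mathbb E|w(d\xi)|^2=2\pi\,d\xi$, and $\int_0^\pi|\hat x|^2\le\pi\rho T$. Thus $w$ is standard white noise on $\mathcal H$, and $z(t)$ is its value on the vector $\kappa_t(\omega)=\sqrt{G_R(\omega)}\,e^{-\mathrm i\omega t}$.

Define
$$\Phi_\tau(\omega)=\mathrm i\int_\omega^\pi\sqrt{\frac{G_R(\xi)}{G_R(\omega)}}\,\frac{e^{\mathrm i(\xi-\omega)\tau}}{a(\xi-\omega)}\,X(d\xi),\qquad\mathcal Lv=\int_{\mathbb R}v(\tau)\theta(\tau)\Phi_\tau\,d\tau.\tag{16}$$
By (A1) and $\psi\ge0$, the kernel in the first integral has modulus at most one. The noise part of $\Phi_\tau(\omega)$ therefore has variance at most $2\pi^2$.

By Plancherel's theorem and (8), the signal part has squared $L^2(d\tau)$ norm
$$2\pi\int_\omega^\pi\frac{G(\xi)|\hat x(\xi)|^2}{G_R(\omega)a^2(\xi-\omega)}\,d\xi\le\pi^2TK(\omega),\qquad K(\omega)=\min\Bigl\{2\rho,\frac{e^{\psi(\omega/\pi)}}{G_R(\omega)}\Bigr\}.$$
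Since $\theta\le1$ and $\int\theta^2=T+o(T)$, we obtain, uniformly in $\omega$,
$$\mathbb E\int\theta^2(\tau)|\Phi_\tau(\omega)|^2\,d\tau\le T\bigl(2\pi^2+\pi^2K(\omega)\bigr)+o(T).\tag{17}$$
In particular, $\mathcal L:L^2(\mathbb R)\to\mathcal H$ is almost surely a Hilbert–Schmidt operator.

In $\mathcal Lg_t=\int q(t-\tau)\Phi_\tau\,d\tau$, the convolution cancels the factor $1/a(\xi-\omega)$. Moreover,
$$\mathrm i\int_0^\xi e^{\mathrm i\omega t'}e^{\mathrm i(\xi-\omega)t}\,d\omega=\frac{e^{\mathrm i\xi t'}-e^{\mathrm i\xi t}}{t'-t}.$$
Fubini's theorem therefore gives
$$\langle\mathcal Lg_t,\kappa_{t'}\rangle=\frac{r(t')-r(t)}{t'-t}.\tag{18}$$
Both sides are continuous. So (18) holds almost surely for all $t,t'\in[0,T]$ at once, with the value $r'(t)$ on the diagonal. At the zeros of $r$, the matrix $[\langle\mathcal Lg_{t_i},\kappa_{t_j}\rangle]$ is diagonal, and its entries are the slopes $r'(t_j)$.

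Let $\mathcal H_0\subset\mathcal H$ be a subspace of finite real dimension $n$, to be chosen below. Let $\Sigma$ act as $\sigma$ on $\mathcal H_0$ and as the identity on its complement. The Cauchy–Schwarz inequality for exterior products yields
$$\prod_j|r'(t_j)|\le\operatorname{vol}(\Sigma^{-1}\mathcal Lg_{\mathbf t})\operatorname{vol}(\Sigma\kappa_{\mathbf t})\le\Lambda\operatorname{vol}(g_{\mathbf t})\operatorname{vol}(\Sigma\kappa_{\mathbf t}),\tag{19}$$
where $\Lambda^2=\det(I+\Sigma^{-1}\mathcal L\mathcal L^*\Sigma^{-1})$. The second step holds because $\Lambda$ dominates the product of the $k$ largest singular values of $\Sigma^{-1}\mathcal L$ for every $k$.

### B. An Auxiliary Output Distribution

Let $\mathbb P$ be the law of the noise. Let $\tilde{\mathbb P}$ be the equivalent law under which the coordinates of $w$ in $\mathcal H_0$ have variance $\sigma^2$. Then
$$2D(\mathbb P\|\tilde{\mathbb P})=n(\log\sigma^2-1+\sigma^{-2}).$$

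Under $\tilde{\mathbb P}$, for fixed distinct times $\boldsymbol\tau=(\tau_1,\dots,\tau_k)$, the density of $(r(\tau_j))_j$ is at most $(2\pi)^{-k/2}/\operatorname{vol}(\Sigma\kappa_{\boldsymbol\tau})$. This gives the following one-sided form of Rice's formula. For Borel $\phi\ge0$ on $\{0<\tau_1<\dots<\tau_k<T\}$,
$$\tilde{\mathbb E}\sum_{\boldsymbol\tau:\ r(\tau_j)=0\ \forall j}\frac{\phi(\boldsymbol\tau)}{\prod_j|r'(\tau_j)|}\le\int\frac{\phi(\boldsymbol\tau)\,d\boldsymbol\tau}{(2\pi)^{k/2}\operatorname{vol}(\Sigma\kappa_{\boldsymbol\tau})}.\tag{20}$$
Indeed, for continuous $\phi$ of compact support, the sum is the limit of $(2\epsilon)^{-k}\int\phi\prod_j\mathbb 1\{|r(\tau_j)|<\epsilon\}\,d\boldsymbol\tau$, and Fatou's lemma applies. This is an inequality between Radon measures, so it extends to Borel $\phi$.

Let $Q$ be the distribution on finite ordered lists with density $(2\pi)^{-k/2}\operatorname{vol}(g_{\boldsymbol\tau})/Z$, where $Z=Z_T(1/2\pi)$. It does not depend on the codeword.

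For a bounded measurable function $h$ on lists, take $\phi=e^h\operatorname{vol}(g_{\boldsymbol\tau})\operatorname{vol}(\Sigma\kappa_{\boldsymbol\tau})$ in (20). Keep only the term in which $\boldsymbol\tau$ is the complete list of zeros, apply (19), and sum over $k$. The case $k=0$ is covered by $\Lambda\ge1$. The result is
$$\tilde{\mathbb E}\bigl[e^{h(\mathbf t)}\Lambda^{-1}\bigr]\le Z\int e^h\,dQ.$$
Rewrite the left side as an expectation under $\mathbb P$ and apply Jensen's inequality. The supremum over $h$ in the Donsker–Varadhan formula [17] then gives
$$D(P_{\mathbf t|x}\|Q)\le\log Z+\mathbb E\log\Lambda+D(\mathbb P\|\tilde{\mathbb P}).\tag{21}$$

### C. Bounding the Determinant

Split $(0,\pi)$ into $p$ equal subbands $I_b$. The functions $\varphi_{b,m}=\sqrt p\,\mathbb 1_{I_b}(\omega)e^{-2\mathrm ipm\omega}$, $m\in\mathbb Z$, form a complex orthonormal basis. Let $\mathcal H_0$ be the complex span of those with $2pm\in[-2M,T+2M]$. Then $n=T+o(T)$, and each subband contributes $n/p$ real dimensions.

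We first show that the component of $\mathcal L$ outside $\mathcal H_0$ has expected squared Hilbert–Schmidt norm $o(T)$. Times $\tau\notin J$ contribute $O(T/M^2)$ through the signal and $O(1/M)$ through the noise.

For $\tau\in J$, the coefficient of $\Phi_\tau$ along $\varphi_{b,m}$ is $\int_0^\pi e^{\mathrm i\xi\tau}\mu_b(\xi,\tau-2pm)\,X(d\xi)$, where
$$\mu_b(\xi,v)=\frac{\mathrm i\sqrt p}\pi\int_{I_b\cap(0,\xi)}\sqrt{\frac{G_R(\xi)}{G_R(\omega)}}\,\frac{e^{-\mathrm i\omega v}}{a(\xi-\omega)}\,d\omega.$$
The amplitude is a product of two monotone functions with values in $[0,1]$. Integration by parts gives $\mu_b=O(1/|v|)$ uniformly in $\xi$.

Outside $\mathcal H_0$ we have $|\tau-2pm|\ge M$, so the noise contributes $O(T/M)$. For the signal, substitute $\tau=2pm+v$. At fixed $v$, Bessel's inequality bounds the sum over $m$ of the squared coefficients by
$$2\pi\int_0^\pi|\mu_b(\xi,v)|^2|\hat x(\xi)|^2\,d\xi=O(T/v^2).$$
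Integration over $|v|\ge M$ again gives $O(T/M)$.

Now apply Fischer's inequality to $\Lambda^2$, with the $p$ subband blocks of $\mathcal H_0$ and the complement of $\mathcal H_0$. On the complement use $\log\det(I+\cdot)\le\operatorname{tr}(\cdot)$. On each subband block use the inequality of arithmetic and geometric means, Jensen's inequality, and (17). With $K_b$ the mean of $K$ on $I_b$, we get
$$\frac2T\Bigl(\mathbb E\log\Lambda+D(\mathbb P\|\tilde{\mathbb P})\Bigr)\le\frac1p\sum_b\log(\sigma^2+2\pi^2+\pi^2K_b)-1+\sigma^{-2}+o(1).\tag{22}$$

The mutual information between the message and the output is at most $\log2+\max_xD(P_{\mathbf t|x}\|Q)$. Combine Fano's inequality with (21), (22), and Lemma 2. Let $T\to\infty$, then $p\to\infty$ and $\eta\to0$. Since $K$ is bounded and continuous, the sum in (22) becomes an integral. Because $G_R\le1$, its integrand is at most
$$\log\pi^2+\psi-\log G_R+\log\bigl(1+(2+\sigma^2/\pi^2)e^{-\psi}\bigr).$$
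The constants $\log\pi^2-1$ cancel the term $\log(e/\pi^2)$ from (14), and (9) follows. $\blacksquare$

## V. Achievable Rate with Independent Zero-Crossings

Take $N=1$ and $U_m$ uniform on $[\frac14,\frac34]$, with variance $v=1/48$. Independence, Fatou's lemma, and the product formula for the cosine give
$$\mathbb Eu^2(t)\le\cos^2(\pi t)\prod_m\Bigl(1+\frac v{(t-m-\frac12)^2}\Bigr)=\cos^2(\pi t)+\sinh^2(\pi\sqrt v).$$
The total mass of $S$ is thus less than $3/4$. Hence $A^2=\frac43\rho G(\nu\pi)$ satisfies (6).

On $[\frac14,\frac34]$ write $u(t)=(U_0-t)\beta(t)$. The function $\beta$ is positive and log-concave there, because it is a limit of polynomials whose zeros are real and lie outside the interval. Its minimum $\beta_*$ is therefore attained at an endpoint. At either endpoint, Wallis' product gives
$$\mathbb E\beta^{-2}\le\frac18\prod_{l=3,5,7,\dots}(1-l^{-2})^{-1}=\frac1{2\pi}.$$
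It follows that $\mathbb E\beta_*^{-1}\le\pi^{-1/2}$.

Let $\hat U$ be $\frac14$ plus the measure of the part of $[\frac14,\frac34]$ on which $\mathbf Y$ is positive. The noise variance is at most one. Given the input, the sign at time $t$ is therefore wrong with probability at most the standard Gaussian tail at $A\beta_*|t-U_0|$. Integrating over $t$,
$$\mathbb E|\hat U-U_0|\le\sqrt{\frac2\pi}\,\frac{\mathbb E\beta_*^{-1}}A\le\frac{\sqrt2}{\pi A}.$$

The Laplace density maximizes entropy for a given mean absolute value, so
$$2I(U_0;\mathbf Y)\ge\log\frac{\pi^2A^2}{32e^2}\ge\log\frac{2\rho G(\nu\pi)}{36}.$$
Mutual information is also non-negative, and $(\log(x/36))^+\ge\log(1+x)-\log37$. Proposition 1 and the supremum over $\nu$ give, at every SNR,
$$C\ge R(\rho)-W\log37\ge R(\rho)-4W.\tag{23}$$

## VI. Achievable Rate with Repelling Zero-Crossings

To obtain the exact constant, let $\mathbf U_0=\mathbf t=(t_1,\dots,t_N)$ have density $\operatorname{vol}(\mathbf e_{\mathbf t})/V_N(\mathbf e)$, with $n=N$ in the definition of $\mathbf e$. The points $e^{2\pi\mathrm it_j/N}$ form the circular orthogonal ensemble. Their law is rotation invariant, so the zero-crossings have intensity one on $(0,N)$.

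**Proposition 3.** *For this input,*
$$\liminf_{N\to\infty}\ \liminf_{A\to\infty,\ \nu\to1}\Bigl[\frac2NI(\mathbf U_0;\mathbf Y)-\log A^2\Bigr]\ge\frac BW.\tag{24}$$

### A. The Entropy of the Shifting Errors

Fix $N$ and let $\nu\ge\frac12$. If $\mathbf Y$ has exactly $N$ sign changes in block $m$, let $\hat{\mathbf U}_m$ list their positions within the block. Otherwise let $\hat{\mathbf U}_m=0$. Put $\mathbf E=A(\hat{\mathbf U}_0-\mathbf U_0)$, and define
$$\mu=\min\Bigl\{|u(0)|,\ |u(N)|,\ \min_{[0,N]}(|u|+|u'|)\Bigr\},\qquad\Xi=\frac4\mu\max_{[0,2N]}(|z|+|z'|).$$

Suppose that $A\ge\Xi$, and consider $u(t)+\epsilon z(t/\nu)$ for $0\le\epsilon\le1/A$. This function never vanishes at $0$ or $N$, and its slope at every zero in between has modulus at least $\mu/2$. It therefore has exactly $N$ zeros in the block, and each moves with speed at most $\Xi$ in $\epsilon$. So $\|\mathbf E\|_\infty\le\Xi$ in this case. If $A<\Xi$, then $\|\mathbf E\|_\infty\le NA\le N\Xi$. Thus $\|\mathbf E\|_\infty\le N\Xi$ always, including when zero-crossings are inserted or deleted.

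We claim that $\mathbb E\log(1+\Xi)<\infty$. On $[0,N]$ write $u=\pm\Pi e^h$, where $\Pi$ is the monic polynomial with the zeros of the blocks $|m|\le2$. By (33) in Appendix A, $h'$ is bounded and $\mathbb E\max|h|<\infty$. Let $\delta$ be the least spacing among the zeros of $\Pi$ and the points $0$ and $N$. The Bézout identity for the discriminant bounds $|\Pi|+|\Pi'|$ below by a constant times a power of $\delta$. Such a bound also holds for $|\Pi(0)|$ and $|\Pi(N)|$. The zeros have a bounded joint density, so $\mathbb E|\log\delta|<\infty$. The claim follows.

By the implicit function theorem, as $A\to\infty$ and $\nu\to1$, almost surely
$$\hat{\mathbf U}_m\to\mathbf U_m\ \text{ for all }m,\qquad\mathbf E\to\mathbf E_\infty=\bigl(-z(t_j)/u'(t_j)\bigr)_{j=1}^N.$$
Write $\hat{\mathbf U}$ and $\mathbf U$ for the whole sequences, and let $c$ be the product Cauchy density on $\mathbb R^N$. Then
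$$h(\mathbf E|\hat{\mathbf U})=-\mathbb E\log c(\mathbf E)-D(P_{\mathbf E,\hat{\mathbf U}}\|c\otimes P_{\hat{\mathbf U}}).$$
The first term converges by dominated convergence. Relative entropy is jointly lower semicontinuous under weak convergence [17]. Hence $\limsup h(\mathbf E|\hat{\mathbf U})\le h(\mathbf E_\infty|\mathbf U)$.

Given $\mathbf U$, the vector $\mathbf E_\infty$ is Gaussian. Also $h(\mathbf U_0|\mathbf Y)\le h(\mathbf E|\hat{\mathbf U})-N\log A$. Therefore
$$\liminf\bigl[I(\mathbf U_0;\mathbf Y)-N\log A\bigr]\ge h(\mathbf t)+\mathbb E\sum_j\log|u'(t_j)|-\frac N2\log(2\pi e)-\mathbb E\log\operatorname{vol}(\kappa_{\mathbf t}).\tag{25}$$

### B. The Slopes at the Zero-Crossings

For real $t$ that is not a half-integer,
$$\log|\cos\pi t|+\sum_{l\in\mathbb Z}\Bigl[\int_l^{l+1}\log|t-x|\,dx-\log\bigl|t-l-\tfrac12\bigr|\Bigr]=-\log2.$$
Indeed, by the product formula for the cosine, the left side is the limit of
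$$\int_{-L}^L\log|t-x|\,dx-2\log\frac{\Gamma(L+\frac12)}{\sqrt\pi}$$
as $L\to\infty$, and Stirling's formula evaluates it.

The other blocks are independent of $\mathbf t$ and have intensity one. Averaging over them and then over $\mathbf t$ gives
$$\mathbb E\sum_j\log|u'(t_j)|=-N\log2+\mathbb E\sum_{i\ne j}\log|t_i-t_j|-\iint_{[0,N]^2}\log|x-x'|\,dx\,dx'.\tag{26}$$
The sum over blocks may be averaged term by term because it converges in $L^2$ by (33).

To compare distances on the line with distances on the circle, define
$$\gamma(\vartheta)=(1-\vartheta)\log\vartheta+\vartheta\log(1-\vartheta)-\log\frac{\sin\pi\vartheta}\pi,\qquad0<\vartheta<1.$$
This extends to a continuous 1-periodic function with $\gamma(0)=0$ and $\gamma'\in L^2$. Its Fourier coefficients $\gamma_l$ are therefore absolutely summable.

Suppose that two points differ by $\vartheta N$ modulo $N$. After a uniform rotation, their distance in $[0,N]$ is $\vartheta N$ with probability $1-\vartheta$, and $(1-\vartheta)N$ otherwise. Its mean logarithm is
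$$\log\frac N{2\pi}+\log(2\sin\pi\vartheta)+\gamma(\vartheta).$$
Applying this to the sum and to the double integral in (26) gives
$$\mathbb E\sum_j\log|u'(t_j)|=N\log\pi+2\,\mathbb E\log\operatorname{vol}(\mathbf e_{\mathbf t})+\sum_{l\ne0}\gamma_l\,\mathbb E\Bigl|\sum_je^{2\pi\mathrm ilt_j/N}\Bigr|^2.\tag{27}$$
The last expectation is the form factor of the circular orthogonal ensemble. Its exact value [18] is at most $2\min\{|l|,N\}$. By dominated convergence, the last sum is $o(N)$.

### C. The Resulting Rate

We have $h(\mathbf t)=\log V_N(\mathbf e)-\mathbb E\log\operatorname{vol}(\mathbf e_{\mathbf t})$. By (12),
$$\log V_N(\mathbf e)+N\log\pi-\frac N2\log(2\pi e)=o(N).$$
With (27), the right side of (25) therefore equals
$$-\mathbb E\log\frac{\operatorname{vol}(\kappa_{\mathbf t})}{\operatorname{vol}(\mathbf e_{\mathbf t})}+o(N)\ \ge\ -\log\frac{V_N(\kappa)}{V_N(\mathbf e)}+o(N),\tag{28}$$
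where the inequality is Jensen's and $\kappa$ is restricted to $[0,N]$.

Take any profile with $\psi(\lambda)\ge\log G_R(\pi\lambda)$, and set $T=N$ in (13). Since $a^2\ge G_R$ and $\theta\le1$, the Gram matrices of $g$ dominate those of $\kappa$. Hence $V_N(\kappa)\le\zeta^{-N/2}Z_N(\zeta)$.

Apply Lemma 2 and let $\zeta\to\infty$, so that the maximum in (14) tends to zero. As $G_R$ is monotone, $\int\psi$ can be made arbitrarily close to $-B/W$. This gives
$$\limsup_{N\to\infty}\frac2N\log V_N(\kappa)\le\log\frac{2e}\pi-\frac BW.$$
Together with (12) and (28), this proves Proposition 3. $\blacksquare$

## VII. Lower and Upper Bound on the Capacity

### A. Roll-Off Filters at High SNR

**Theorem 1.** *Under (A1)–(A3),*
$$C(\rho)=R(\rho)+B+o(1),\qquad\rho\to\infty.\tag{29}$$
*In particular, $C_{\rm AWGN}-C\to\infty$.*

*Proof.* Put
$$\ell(\lambda)=\log(1+2\rho G(\pi\lambda)),\qquad L=\log(1+2\rho),\qquad\bar R=\frac RW=\sup_\lambda\lambda\ell(\lambda),\qquad\Delta=L-\bar R.$$
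Since $L+\log G\le\ell\le L$, for every $\epsilon\in(0,1)$ we have
$$0\le\Delta\le\epsilon L-\log G(\pi(1-\epsilon)).$$
Monotonicity and (A2) imply $\epsilon\log G(\pi(1-\epsilon))\to0$ as $\epsilon\to0$. Taking $\epsilon$ to be an arbitrarily small multiple of $L^{-1/2}$ shows that $\Delta=o(\sqrt L)$.

*Upper bound.* If $\epsilon\ge\Delta/\bar R$, then $\ell(1-\epsilon)\le L\le\bar R(1+\epsilon)$. For smaller $\epsilon$ and large $\rho$,
$$\ell(1-\epsilon)\le\frac{\bar R}{1-\epsilon}\le\bar R(1+\epsilon)+\frac{2\Delta^2}{\bar R}.$$
Hence $\psi(\lambda)=\bar R(1-\lambda)+\Delta^2/\bar R$ satisfies (8), and $2\int\psi=\bar R+o(1)$. As $\bar R\to\infty$, the last two terms of (10) tend to zero. Letting $\sigma\to\infty$ afterwards gives $C\le R+B+o(1)$.

*Lower bound.* By (A3), the supremum defining $\bar R$ is attained at some $\nu<1$. Since $\bar R/L\to1$, we have $\nu\to1$ and $\rho G(\nu\pi)\to\infty$.

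Fix $N$ and use the input of Section VI. The ratio $G(\nu\pi)/G(\nu\omega)$ is at most one, and by (A3) it tends to zero for each $|\omega|<\pi$. Dominated convergence and Lemma 1 give
$$\lim_{\nu\to1}\int\frac{G(\nu\pi)}{G(\nu\omega)}\,S(d\omega)=S(\{-\pi,\pi\})\le\frac12.$$
In the limit, only the spectral line at the band edge consumes transmit power.

For fixed $\epsilon>0$ and large $\rho$, the choice $A^2=2(1-\epsilon)\rho G(\nu\pi)$ thus satisfies (6), and $\nu\log A^2=\bar R+\log(1-\epsilon)+o(1)$. Apply Propositions 1 and 3, letting first $\rho\to\infty$, then $N\to\infty$ and $\epsilon\to0$. This proves (29).

Finally, water-filling gives $C_{\rm AWGN}=\int_0^W\log(\rho G_T)\,df+o(1)$, while $\Delta\ge L-\ell(\nu)\to\infty$. So the loss is unbounded. $\blacksquare$

**Corollary 1.** *Assume (A1), (A2), and $G(f)\sim G_0(1-f/W)^m$ as $f\uparrow W$, where $G_0,m>0$. Then*
$$\frac CW=\log\rho-m\log\log\rho+\log\Bigl(2G_0\Bigl(\frac me\Bigr)^m\Bigr)+\frac BW+o(1).\tag{30}$$
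*If both filters are root-raised-cosine with roll-off $\alpha\in(0,1]$, unit passband gain, and total bandwidth $W$, then*
$$\frac CW=\log\rho-4\log\log\rho+4\log\frac{\pi(1+\alpha)}{e\alpha}+\frac{1+5\alpha}{1+\alpha}\log2+o(1).\tag{31}$$

*Proof.* At the maximizer in (1), $\epsilon=1-F/W\to0$ and $\rho G(F)\to\infty$. Therefore
$$\bar R=\log(2G_0\rho)+\max_{\epsilon>0}\,(m\log\epsilon-\epsilon\log\rho)+o(1),$$
and the maximum is attained at $\epsilon=m/\log\rho$.

For root-raised-cosine filters, $G_T=G_R=\sin^2\frac{\pi(1+\alpha)\epsilon}{4\alpha}$ when $\epsilon\le\frac{2\alpha}{1+\alpha}$, and both equal one otherwise. Hence $m=4$, $G_0=\bigl(\frac{\pi(1+\alpha)}{4\alpha}\bigr)^4$, and $B/W=\frac{4\alpha}{1+\alpha}\log2$. $\blacksquare$

### B. Log-Concave Responses at Every SNR

**Theorem 2.** *Assume (A1) and (A2), and let $\log G$ be concave on $[0,W)$. Then, for every $\rho>0$,*
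$$R(\rho)-4W\le C(\rho)\le R(\rho)+B+4W.\tag{32}$$

*Proof.* The lower bound is (23).

On $(0,1)$, the concave function $\log(2\rho G(\pi\lambda))$ lies below the convex function $\bar R/\lambda$. Hence an affine function $2c_0-c_1\lambda$ lies between them. We may take $c_1\ge0$: otherwise, since $G$ is non-increasing, the constant $2c_0$ also lies between them.

The profile $\psi(\lambda)=(c_0-c_1\lambda)^+$ satisfies (8), and
$$2\int_0^1\psi=\max_{0\le\lambda\le1}\lambda(2c_0-c_1\lambda)\le\bar R.$$
With $\sigma=\pi$ and $\psi\ge0$, (10) gives $\mathcal E\le\pi^{-2}+\log4+2\log(1+\sqrt{2\pi})<4$. $\blacksquare$

**Corollary 2.** *Under the assumptions of Theorem 2, with an ideal receive filter,*
$$C\ge\tfrac12C_{\rm AWGN}-5W.$$
*For the family $G(f)=\rho^{-(f/W)^d}$ with fixed $d\ge1$,*
$$\lim_{\rho\to\infty}\frac C{C_{\rm AWGN}}=(1+d)^{-1/d}.$$

*Proof.* For a power allocation $v(f)$ of mean one, $1+\rho vG\le(1+v)(1+\rho G)$. Hence $C_{\rm AWGN}$ exceeds $\int_0^W\log(1+\rho G)\,df$ by an amount between zero and $W\log2$.

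Let $[0,F_0)$ be the interval on which $2\rho G>1$. By concavity,
$$\int_0^W\bigl(\log(2\rho G)\bigr)^+df\le F_0\log\bigl(2\rho G(F_0/2)\bigr)\le2R.$$
Thus $C_{\rm AWGN}\le2R+W\log4$, and (23) gives the first claim.

For the stated family, $C_{\rm AWGN}\sim\frac d{d+1}W\log\rho$. The constants in (32) do not depend on $G$, so $C\sim W\log\rho\cdot\max_\lambda\lambda(1-\lambda^d)$. This maximum equals $\frac d{d+1}(1+d)^{-1/d}$. $\blacksquare$

In this family the signal falls to the noise floor at the edge of the receive band. Exponential attenuation ($d=1$) leaves one half of the unquantized capacity, so the factor in Corollary 2 is sharp. A Gaussian response ($d=2$) leaves the fraction $1/\sqrt3$. The converse covers every codebook, so no precoding at the transmitter recovers these losses.

## VIII. Conclusion

For monotone filters that roll off to zero and have an integrable logarithm, we have determined the high-SNR capacity of the 1-bit quantized continuous-time AWGN channel up to a vanishing term. It is approached by real-zero signals whose zero-crossings repel each other like the eigenvalues of a random matrix. For log-concave responses and an ideal receive filter, the same expression is accurate within two nats per Nyquist interval at every SNR.

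Theorem 1 gives no rate of convergence, and it does not cover responses that stay positive up to the band edge. For the ideal filters of [1], we obtain only the constant gap of Theorem 2. We also do not know whether the upper bound in Theorem 2 holds without concavity.

## Appendix A: Spectrum of the Transmit Signal

The variables $d_m=\sum_j(U_{m,j}-j+\frac12)$ are i.i.d., bounded, and centered. For complex $t$ with $|t-mN|\ge2N$,
$$\log p_m(t)=-\frac{d_m}{t-mN}+O(|t-mN|^{-2}),\qquad(\log p_m)'(t)=O(|t-mN|^{-2}),\tag{33}$$
with constants depending only on $N$. The series $\sum_{m\ne0}d_m/m$ converges almost surely and in $L^2$. Hence the product converges locally uniformly. Its poles cancel the zeros of the cosine, which proves the first statement of Lemma 1.

By (33), $\mathbb E|p_m(t)|^2=1+O(|t-mN|^{-2})$. Independence and Fatou's lemma show that $\mathbb E|u|^2$ is locally bounded in the plane, and that
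$$\mathbb E|u(t+\mathrm iv)|^2\le\bigl(\tfrac14+o(1)\bigr)e^{2\pi|v|},\qquad|v|\to\infty,$$
uniformly in real $t$.

The autocorrelation $\frac1N\int_0^N\mathbb E[u(t+\tau)u(t)]\,dt$ is therefore entire, and it equals $\int e^{\mathrm i\omega\tau}S(d\omega)$ for all complex $\tau$. Its integrand is entire and $N$-periodic in $t$. Setting $\tau=2\mathrm iv$ and shifting the contour gives
$$\int e^{-2\omega v}S(d\omega)=\frac1N\int_0^N\mathbb E|u(t+\mathrm iv)|^2\,dt.$$
Letting $v\to\pm\infty$ shows that $S$ has no mass outside $[-\pi,\pi]$ and mass at most $\frac14$ at each endpoint. $\blacksquare$

## Appendix B: The Coding Theorem

By (6) and continuity, there is an $\eta>0$ with $\nu\pi+\eta<\pi$ and
$$\rho'=A^2\int\frac{S(d\omega)}{G(\nu|\omega|+\eta)}<\rho.$$
Let $\chi$ be the convolution of $\mathbb 1_J$ with a non-negative Schwartz function of integral one and spectrum in $[-\eta,\eta]$.

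For each message, independently draw a sequence $\mathbf U$ and a shift $\vartheta$ uniform on $[0,N/\nu]$. Set
$$s(t)=A\chi(t-\vartheta)u(\nu t),\qquad\hat x=\hat s/\sqrt G.$$
Then $\mathbb E|\hat s(\omega)|^2=A^2\int|\hat\chi(\omega-\nu\xi)|^2S(d\xi)$. So $x$ is well defined, and $\mathbb E\|x\|^2\le\rho'(T+2M)$.

Fix $\epsilon>0$. Choose a finite set $\mathcal D$ of times such that the samples $\mathbf Y_0=(\mathbf Y(t))_{t\in\mathcal D}$ satisfy
$$I_0:=I(\mathbf U_0;\mathbf Y_0)\ge\min\{I(\mathbf U_0;\mathbf Y)-\epsilon,\ 1/\epsilon\}.$$
Let $\mathbf Y_m=(-1)^{mN}(\mathbf Y(t+mN))_{t\in\mathcal D}$. The pairs $(\mathbf U_m,\mathbf Y_m)$ are stationary and ergodic, being a factor of an i.i.d. sequence and an independent mixing Gaussian process.

The decoder uses the $n_T=\nu T/N+O(1)$ blocks whose sampling times lie in $[0,T]$. There $\chi(t-\vartheta)=1+O(T^{-2})$. Since $z(t)$ has a bounded density, the window alters one of the $O(T)$ samples with probability $O(1/T)$.

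Let $\imath$ be the information density of $(\mathbf U_0,\mathbf Y_0)$. The decoder looks for the unique message with
$$\sum_m\imath(\mathbf U_m;\mathbf Y_m)\ge n_T(I_0-\epsilon).$$
The transmitted message passes with probability tending to one, by the ergodic theorem. The letters of any other message are i.i.d. and independent of the output, so the exponential of its sum has mean at most one. It passes with probability at most $e^{-n_T(I_0-\epsilon)}$. The mean error probability therefore vanishes for $\lfloor e^{n_T(I_0-2\epsilon)}\rfloor$ messages.

By Markov's inequality, a codeword has energy at most $\rho T$ with probability at least $1-\rho'/\rho-o(1)$. Hence, in some codebook, a fixed positive fraction of the codewords meet the energy constraint and have vanishing error probability. Keeping only these and letting $\epsilon\to0$ proves Proposition 1. $\blacksquare$

## Appendix C: The Volume Estimate

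We first show that
$$V_k(\mathbf e)\le\binom nkV_n(\mathbf e),\qquad0\le k\le n.\tag{34}$$
Fix distinct $t_1,\dots,t_k$, and let $\Pi$ be the projection onto the orthogonal complement of $\mathbf e_{t_1},\dots,\mathbf e_{t_k}$. For $\boldsymbol\tau\in[0,n]^{n-k}$,
$$\operatorname{vol}(\mathbf e_{\mathbf t},\mathbf e_{\boldsymbol\tau})=\operatorname{vol}(\mathbf e_{\mathbf t})\operatorname{vol}(\Pi\mathbf e_{\boldsymbol\tau}).$$
Since $\int_0^n\mathbf e_t\mathbf e_t^*\,dt=I$, the integral form of the Cauchy–Binet formula gives $\int\operatorname{vol}(\Pi\mathbf e_{\boldsymbol\tau})^2\,d\boldsymbol\tau=(n-k)!$. Since $\|\mathbf e_t\|=1$, these volumes are at most one. Thus $\int\operatorname{vol}(\Pi\mathbf e_{\boldsymbol\tau})\,d\boldsymbol\tau\ge(n-k)!$, and integration over $\mathbf t$ proves (34).

Next, for any two curves $v$ and $v'$, multilinearity and Hadamard's inequality give
$$\operatorname{vol}((v+v')_{\mathbf t})\le\sum_{\mathcal S\subset\{1,\dots,k\}}\operatorname{vol}\bigl((v_{t_j})_{j\in\mathcal S}\bigr)\prod_{j\notin\mathcal S}\|v'_{t_j}\|.$$
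Integrating and summing over $k$,
$$\sum_k\zeta^{k/2}V_k(v+v')\le\exp\Bigl(\sqrt\zeta\int\|v'_t\|\,dt\Bigr)\sum_k\zeta^{k/2}V_k(v).\tag{35}$$

Put $T'=T+2M$. Let $v_t$ be the $T'$-periodization of $q(t-\cdot)$, restricted to $J$, and let $v'_t=g_t-v_t$. The decay of $q$ gives $\|v'_t\|=O(M^{-1/2})$ uniformly for $t\in[0,T]$. So the exponential factor in (35) is $e^{o(T)}$.

In the Fourier basis of $L^2(J)$, the coordinates of $v_t$ are $T'^{-1/2}a(\omega_l)e^{-\mathrm i\omega_lt}$, where $\omega_l=2\pi l/T'$. Only $n=(1+\eta)T'+O(1)$ consecutive coordinates are non-zero. Up to a scalar phase,
$$v_t=\sqrt{n/T'}\,\operatorname{diag}(a(\omega_l))\,\mathbf e_{nt/T'}.$$
Let $a_1\ge a_2\ge\dots$ be the diagonal entries in decreasing order. A change of variables, (34), and $T'\le n$ give
$$V_k(v)\le a_1\cdots a_k\binom nkV_n(\mathbf e),$$
and $V_k(v)=0$ for $k>n$.

Extend $\psi$ beyond $1$ by the constant $\psi(1)$. Uniformly in $k$,
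$$2\log(a_1\cdots a_k)\le T'\int_0^{k/T'}\psi+O(1).$$
With (12) and $\binom nk\le e^{nH_b(k/n)}$, we conclude that
$$\limsup_{T\to\infty}\frac2T\log Z_T(\zeta)\le(1+\eta)\log\frac{2e}\pi+\max_{0\le\lambda\le1+\eta}\Bigl[2(1+\eta)H_b\Bigl(\frac\lambda{1+\eta}\Bigr)+\int_0^\lambda(\psi+\log\zeta)\Bigr].$$
Letting $\eta\to0$ proves Lemma 2. $\blacksquare$
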